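# SIEVE FORECASTS FOR HIGH-DIMENSIONAL NONPARAMETRIC AUTOREGRESSIONS: WHEN DEPENDENT DATA BEAT INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

We study stationary nonparametric autoregressions with $k$ variables and a fixed number of lags. The regression function is bounded and has a given concave modulus of continuity in the maximum norm. The shocks are nondegenerate and i.i.d. across dates and variables. We show that uniformly consistent forecasting from $n$ observations is possible with $k=n^4$ *if and only if* the modulus is strictly contractive, the support of the shocks is an interval, and their extremes obey Gnedenko's law of large numbers. In that case a sieve least squares forecast is consistent whenever $\log k=o(n)$. For the same models with one lag, an independent sample of transitions must be larger than every power of $k$. Convergence is slow, and we do not determine the optimal rate.

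KEYWORDS: Sieve extremum estimates, nonparametric autoregression, curse of dimensionality, contraction, extreme values, junta theorems.

## 1. INTRODUCTION

ASYMPTOTIC THEORY FOR SIEVE ESTIMATES in time series usually takes independent sampling as its benchmark. Chen and Shen (1998) give conditions under which estimates from β-mixing data match the rates known for i.i.d. data. In their leading example, a nonparametric autoregression, one set of assumptions produces weak dependence and another limits the size of the parameter space. Smoothness leads to the rates of Stone (1982), which deteriorate with the number of regressors. To avoid this, they impose the Fourier condition of Barron (1993). Two questions arise. Which autoregressions escape the curse of dimensionality without a structural assumption of this kind? And does the independent benchmark describe what a time series can achieve?

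Much of the later work imposes structure on the regression function. Basu and Michailidis (2015) treat sparse linear systems, and Han, Chen, and Wu (2025) treat sparse additive ones. Ziemann, Sandberg, and Matni (2022) allow nonparametric contractive dynamics, with bounds governed by the entropy of the function class. For Lipschitz functions that entropy is exponential in the dimension.

We answer both questions for models with a fixed lag order, a bounded regression function, and shocks that are i.i.d. across dates and variables. Such a model is specified by a modulus of continuity in the maximum norm and a shock distribution. We find a dichotomy. Either no forecast is uniformly consistent with $n^4$ variables, or one sieve forecast is uniformly consistent with $e^{o(n)}$ variables. We give a necessary and sufficient condition for the second case. It involves the extreme values of the shocks: Gaussian and uniform shocks qualify, while Laplace and Bernoulli shocks do not.

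In every model that qualifies, the independent benchmark fails. With one lag, independent draws of (regressors, response) from the stationary law do not permit uniformly consistent estimation even with $n^\delta$ variables, for any $\delta>0$. The current state can hold information in a form that is very hard to learn to read. We prove that this information was always visible in a bounded number of variables at recent dates. A successful sieve therefore uses more lags than the true model has.

Our starting point is Friedgut's (1998) junta theorem and its Lipschitz counterpart by Austin (2016). Austin shows that, under suitable compact or Gaussian product measures, a bounded function that is Lipschitz in the maximum norm nearly depends on few coordinates. Feldman and Vondrák (2016) and Bouyrie (2017) give related results, and Biau (2026) applies such ideas to monotone regression on the Boolean cube. Koehler, Lifshitz, Minzer, and Mossel (2023) prove influence inequalities for certain Markov random fields of bounded degree. Austin asks which non-product measures admit an analogue of his theorem. Our results show that for contractive autoregressions the direct analogue is false for the stationary law, but becomes true when earlier dates may be used.

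Section 2 describes the models and the sieve. Section 3 gives the characterization, and Section 4 the comparison with independent sampling. Section 5 specializes to Gaussian shocks, and Section 6 concludes. Proofs are in the appendices.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. *Models and Sieves*

Throughout, $|\cdot|$ is the maximum norm, and Lipschitz constants refer to it. We write $[x]_s$ for $x$ truncated to $[-s,s]$. Fix the following:

- an integer $p\ge1$;
- a nondegenerate law $\mu$ on $\mathbb R$ with mean zero;
- a *modulus* $\varphi$, that is, a continuous, concave, nondecreasing function on $[0,\infty)$ with $\varphi(0)=0<\varphi(1)$.

Let $\mathcal P_k$ be the set of stationary processes in $\mathbb R^k$ with

$$Y_t=\theta(Z_t)+e_t,\qquad Z_t=(Y_{t-1},\dots,Y_{t-p}).\tag{2.1}$$

Here $e_t$ is independent of $(Y_u)_{u<t}$ and has i.i.d. coordinates with law $\mu$. The unknown $\theta:\mathbb R^{kp}\to\mathbb R^k$ satisfies

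$$|\theta(z)|\le1,\qquad|\theta(z)-\theta(z')|\le\varphi(|z-z'|).\tag{2.2}$$

The object of interest is the optimal forecast $m_t=\theta_1(Z_t)$ of the first variable. By symmetry, our results apply to each variable. The minimax risk is

$$R(n,k)=\inf_{\hat m}\sup_{\mathcal P_k}E(\hat m-m_{n+1})^2,$$

where $\hat m$ ranges over measurable functions of $Y_1,\dots,Y_n$.

The sieve $\Theta_s$ consists of all rules $g$ of the form

$$g_t=G\big([Y_{t-l_1,i_1}]_s,\dots,[Y_{t-l_s,i_s}]_s\big),$$

where $1\le l_j\le s$, $1\le i_j\le k$, and $G:[-s,s]^s\to[-1,1]$ is 1-Lipschitz. For $n\ge4$ put

$$n_*=\frac n{\log(3k)},\qquad s=s_n=\max\big\{1,\big\lfloor\sqrt{\log_+n_*}\big\rfloor\big\},$$

$$L_n(g)=-\frac1{n-3s}\sum_{t=s+1}^{n-2s}(Y_{t,1}-g_t)^2.$$

The *sieve estimate* is any measurable $\hat g\in\Theta_s$ with $L_n(\hat g)\ge\sup_{\Theta_s}L_n-1/s$. The *sieve forecast* is $\hat g_{n+1}$. It requires no knowledge of $p$, $\mu$, or $\varphi$.

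### 2.2. *Examples*

EXAMPLE 1 (Neural Networks): A function in the Barron class used by Chen and Shen (1998, equation (2.3)), with constant $\rho<1$, is bounded by $\rho$ and is $\rho$-Lipschitz. Condition (2.2) with $\varphi(u)=\rho u$ keeps only these two consequences of the Fourier assumption. It also covers networks of any width and depth with 1-Lipschitz activations and outputs in $[-1,1]$, provided the product over layers of the largest absolute row sums is at most $\rho$.

EXAMPLE 2 (Optimization and Bottlenecks): Let

$$\theta_i(z)=\Big[\max_a\Big\{b_{ia}+\rho\sum_jP_{iaj}z_j\Big\}\Big]_1,$$

where the $P_{ia\cdot}$ are probability vectors. This is a truncated discounted Bellman operator, and it satisfies (2.2) with $\varphi(u)=\rho u$. So does $\rho$ times a truncated minimum or median of any set of variables.

A common stability assumption is $|\theta_i(z)-\theta_i(z')|\le\sum_ja_{ij}|z_j-z_j'|$ with $\sum_ja_{ij}<1$; compare Doukhan and Wintenberger (2008). This is far more restrictive. For $\rho[\max_{j\le k}z_j]_1$, the smallest admissible row sum is $k\rho$.

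## 3. CONSISTENCY IN HIGH DIMENSION

**Condition A**

A.1. $\varphi(u)<u$ *for every* $u>0$.

A.2. *The support of* $\mu$ *is an interval.*

A.3. *For every* $\gamma>0$, *as* $x\to\infty$ (*with* $0/0=0$),

$$\frac{\mu(x+\gamma,\infty)}{\mu(x,\infty)}\to0,\qquad\frac{\mu(-\infty,-x-\gamma)}{\mu(-\infty,-x)}\to0.$$

THEOREM 1—Characterization: *For the models* (2.1)–(2.2), *with* $p,\mu,\varphi$ *fixed, the following are equivalent:*

(a) *Condition A holds.*

(b) *The sieve forecast satisfies* $\sup_{\mathcal P_{k_n}}E(\hat g_{n+1}-m_{n+1})^2\to0$ *whenever* $\log k_n=o(n)$.

(c) $R(n,n^4)\to0$.

Sufficiency rests on an approximation theorem that is uniform in the dimension. Define

$$a(s)=\sup_{k\ge1}\ \sup_{\mathcal P_k}\ \inf_{g\in\Theta_s}E|m_t-g_t|.$$

Let $\nu(j)$ be the result of applying $\varphi$ to the number 2 a total of $\lfloor j/p\rfloor$ times. Under A.1, $\nu(j)\downarrow0$.

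THEOREM 2—Approximation and Risk: *Suppose Condition A holds. Then:*

(i) $a(s)\to0$ *as* $s\to\infty$.

(ii) *There is a constant* $C$, *depending only on* $p,\mu,\varphi$, *such that for all* $k$ *and* $n\ge4$,

$$\sup_{\mathcal P_k}E(\hat g_{n+1}-m_{n+1})^2\le C\{a(s_n)+\nu(s_n)+1/s_n\}.$$

REMARK 1: (a) A.3 is Gnedenko's (1943) condition for the suitably centered sample maximum and minimum to converge to zero in probability. It holds for bounded laws and for tails $\exp(-x^\beta)$ with $\beta>1$, and it fails for $\beta\le1$. It implies that all exponential moments are finite. No density is required.

(b) A.1 allows $\varphi'(0)=1$, so $\nu$ need not decay geometrically. The boundary case $\varphi(u)=u$ is on the negative side of the dichotomy.

(c) If A.2 or A.3 fails, the proof shows that already $R(n,n)\not\to0$, however small the modulus is.

(d) Part (i) of Theorem 2 derives approximate sparsity instead of assuming it. The approximating rule simulates the system forward, overwriting a few simulated coordinates by their observed values. This resembles synchronization by replacement (Pecora and Carroll (1990)). The difficulty is to choose a set of coordinates whose size does not depend on $k$.

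## 4. COMPARISON WITH INDEPENDENT SAMPLING

Let $p=1$. Suppose that $\hat\theta$ is computed from $n$ independent copies of the stationary pair $(Z_t,Y_t)$, and let $Z$ be a further independent copy of $Z_t$. Define

$$R^{\rm iid}(n,k)=\inf_{\hat\theta}\sup_{\mathcal P_k}E\{\hat\theta(Z)-\theta_1(Z)\}^2.$$

THEOREM 3—Separation: *Suppose* $p=1$ *and Condition A holds. If* $\log k_n=o(n)$ *and* $k_n\ge n^\delta$ *for some* $\delta>0$, *then*

$$R(n,k_n)\to0,\qquad\liminf_{n\to\infty}R^{\rm iid}(n,k_n)>0.$$

*The lower bound also holds if* $\hat\theta$ *is computed from a trajectory* $Y_1,\dots,Y_n$ *independent of* $Z$.

REMARK 2: (a) The advantage of the time series comes from observing several consecutive dates, including those just before the forecast origin. The random variable $\theta_1(Y_n)$ can be estimated although the function $\theta_1$ cannot.

(b) The extra lags in Theorem 2 cannot be removed. If Lipschitz functions of boundedly many coordinates of $Y_{t-1}$ sufficed, least squares on an independent sample would be uniformly consistent, contrary to Theorem 3.

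## 5. APPLICATION TO GAUSSIAN SHOCKS

PROPOSITION 1: *Let* $\mu=\mathcal N(0,1)$ *and* $\varphi(u)=\rho u$ *with* $0<\rho<1$. *There are constants* $c,C>0$, *depending only on* $p$ *and* $\rho$, *such that:*

(i) $R(n,k_n)\to0$ *if and only if* $\log k_n=o(n)$.

(ii) *If* $p=1$, $k\ge C$, *and* $n\le\exp\{c(\log k)^{3/2}\}$, *then* $R^{\rm iid}(n,k)\ge c$.

(iii) $R(n,k)\ge c/\log n$ *for* $k\ge n\ge C$. *The sieve forecast has risk at most* $C(\log\log\log n_*)^{-c}$ *for* $n_*\ge C$.

REMARK 3: The lower bound in (i) uses a single relevant regressor of unknown identity. The fully nonparametric model thus tolerates the same growth of $k$ as that simple model. By (ii), independent sampling fails once $\log k$ exceeds a multiple of $(\log n)^{2/3}$. Part (iii) shows that some logarithmic slowness is unavoidable, but its two bounds are far apart.

## 6. SUMMARY

For bounded autoregressions of fixed order with i.i.d. shocks, we have identified exactly which moduli and shock laws permit consistent forecasting in high dimension. Whenever it is possible in a first-order model, a trajectory succeeds at sample sizes for which independent transitions fail.

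These are results about what the data can reveal, and the sieve is not proposed as a practical algorithm. The optimal rate remains open. So do the cases of growing lag order, unbounded regression functions, and contemporaneously correlated shocks.

## APPENDIX A: PROOFS OF THEOREMS

Constants $c,C$ never depend on $n$ or $k$. For a vector $e$ of independent shocks, $e^S$ denotes $e$ with the coordinates in $S$ redrawn independently.

For compactly supported $\mu$, the first lemma follows from Austin (2016). Step 2 of its proof handles the tails, and Step 3 is Friedgut's argument.

LEMMA 1: *Assume* A.2 *and* A.3. *For all* $\Lambda,\delta>0$ *there is* $q(\Lambda,\delta)<\infty$ *with the following property. For every* $d$ *and every* $\Lambda$*-Lipschitz* $h:\mathbb R^d\to[-1,1]$, *there is a set* $J$ *of at most* $q(\Lambda,\delta)$ *coordinates such that* $E|h(e)-h(e^S)|\le\delta$ *whenever* $S\cap J=\emptyset$.

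PROOF: *Step 1: smoothing.* Fix $\eta>0$. Put $I_l=(l\eta,(l+1)\eta]$ and $\pi_l=\mu(I_l)$. By A.2, the indices with $\pi_l>0$ are consecutive. By A.3, there is $l_0\ge1$ such that

$$\sum_{l'>l}\pi_{l'}\le\pi_l\quad(l\ge l_0),\qquad\sum_{l'<l}\pi_{l'}\le\pi_l\quad(l\le-l_0).$$

Let $I_+=\bigcup_{l\ge l_0}I_l$ and $I_-=\bigcup_{l\le-l_0}I_l$. Independently for each $j$, draw $\xi_j$ uniformly from the cell $I_l$ containing $e_j$. Then $|h(e)-h(\xi)|\le\Lambda\eta$.

The density $f$ and distribution function $F$ of $\xi_j$ satisfy

$$1-F\le2\eta f\ \text{ on }I_+,\qquad F\le2\eta f\ \text{ on }I_-,\qquad\min(F,1-F)\le\kappa f\ \text{ on }\mathbb R,\tag{a.1}$$

for some finite $\kappa=\kappa(\eta)$. The last bound holds because only finitely many cells lie outside $I_\pm$, and $\min(F,1-F)=0$ on cells of zero mass. The Lipschitz property gives $\sum_j|\partial_jh|\le\Lambda$ almost everywhere.

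A point $x$ lies between two independent copies of $\xi_j$ with probability at most $2\kappa f(x)$. Integrating $|\partial_jh|$ along the $j$th coordinate gives

$$\sum_jE|h(\xi)-E_jh(\xi)|\le2\kappa\sum_jE|\partial_jh(\xi)|\le2\kappa\Lambda\equiv M,\tag{a.2}$$

where $E_j$ integrates out coordinate $j$.

*Step 2: reduction to a finite alphabet.* Label each coordinate by its cell in the finite partition formed by $I_-$, $I_+$, and the $I_l$ with $|l|<l_0$. The vectors $e$ and $\xi$ have the same labels.

Consider redrawing $\xi_j$ from its conditional law given its label if the label is $I_\pm$, and leaving it unchanged otherwise. By (a.1), a point $x\in I_\pm$ lies between the old and new values with probability at most $4\eta f(x)$. This operation therefore changes $h$ by at most $4\eta E|\partial_jh(\xi)|$ in $L_1$. It preserves the law of $\xi$, so applying it to all coordinates in turn costs at most $4\Lambda\eta$.

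Redrawing all remaining coordinates within their cells changes $h$ by at most $\Lambda\eta$. The resulting vector is a conditionally independent copy of $\xi$ given the labels. By Jensen's inequality, $\bar h=E[h(\xi)\mid\text{labels}]$ satisfies

$$E|h(e)-\bar h|\le6\Lambda\eta.\tag{a.3}$$

*Step 3: few labels matter.* Put $\Delta_j=\bar h-E_j\bar h$ and $b_j=\|\Delta_j\|_1$. Then $|\Delta_j|\le2$, and $\sum_jb_j\le M$ by (a.2) and Jensen's inequality. The Hoeffding decomposition $\bar h=\sum_A\bar h_A$ satisfies

$$\sum_A\#A\,\|\bar h_A\|_2^2=\sum_j\|\Delta_j\|_2^2\le2M.$$

On a power of a finite probability space, functions of Hoeffding degree at most $D$ satisfy $\|v\|_4\le K^D\|v\|_2$, where $K$ depends only on the smallest positive atom (O'Donnell (2014, Chapter 10)). By duality, the part of $\Delta_j$ of degree at most $D$ has squared $L_2$ norm at most

$$K^{2D}\|\Delta_j\|_{4/3}^2\le\sqrt2K^{2D}b_j^{3/2}.$$

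Let $J=\{j:b_j>\tau\}$, so that $\#J\le M/\tau$. Then

$$\sum_{A\not\subset J}\|\bar h_A\|_2^2\le2M/D+K^{2D}M\sqrt{2\tau}.\tag{a.4}$$

Choose $\eta$, then $D$, then $\tau$, so that (a.3) and (a.4) put $h(e)$ within $\delta/2$ in $L_1$ of a function of $e_J$. These choices do not depend on $d$ or $h$. The triangle inequality finishes the proof. *Q.E.D.*

A *run from date* $t_0$ is a sequence $(y_t)$ with arbitrary initial values for $t<t_0$. For $t\ge t_0$, each coordinate is either *prescribed* or computed as $y_{t,i}=\theta_i(z_t)+e_{t,i}$, where $z_t=(y_{t-1},\dots,y_{t-p})$.

LEMMA 2: *Assume* A.1. *Consider two runs from* $t_0$ *with the same shocks and the same set of prescribed coordinates. For* $t\ge t_0$, *both* $|y_t-y_t'|$ *and* $|\theta(z_t)-\theta(z_t')|$ *are at most:*

(i) *the largest difference between corresponding initial or prescribed values;*

(ii) $\nu(t-t_0)$, *if the prescribed values agree.*

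PROOF: Part (i) follows by induction from $\varphi(u)\le u$. In (ii), the bound 2 holds for $t<t_0+p$ because $|\theta|\le1$. For later $t$, induction gives the bound $\varphi(\nu(t-p-t_0))=\nu(t-t_0)$. *Q.E.D.*

PROOF OF THEOREM 2(i): Fix $\varepsilon>0$. Choose $L\ge p$ with $\nu(L)\le\varepsilon/4$, and put $\delta=\varepsilon/(4L)$. Let $\tilde Y$ be the run from date $-2L$ with zero initial values, the true shocks, and nothing prescribed. Put $\tilde m=\theta_1(\tilde Z_0)$. By Lemma 2,

$$|\tilde m-m_0|\le\varepsilon/4,\qquad|\tilde Y_t-Y_t|\le\varepsilon/4\quad(-L\le t<0).\tag{a.5}$$

Each $\tilde Y_t$ with $t<0$ is a $2L$-Lipschitz function of $e=(e_{-2L},\dots,e_{-1})$.

We choose sets $J_1,\dots,J_L\subset\{1,\dots,k\}$ successively, moving backward in time. Given $J_1,\dots,J_r$, consider the run from date $-r$ with initial values $y$, fresh independent shocks, and values $x$ prescribed on

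$$O_r=\{(-l,j):1\le l\le r,\ j\in J_l\}.$$

Let $F_r(x,y)$ be the expectation of $\theta_1(z_0)$ in this run. It is bounded by 1, and is 1-Lipschitz in $(x,y)$ by Lemma 2(i). Let $X_r$ collect the values of $\tilde Y$ on $O_r$, and set

$$M_r=F_r(X_r,\tilde Y_{<-r}),\qquad N_r=\#O_r.$$

In particular, $M_0=\tilde m$.

To choose $J_{r+1}$, apply Lemma 1, with $\Lambda=2L$ and accuracy $\delta/(N_r+1)$, to the following $N_r+1$ functions of $e$:

$$M_r\qquad\text{and}\qquad\theta_j(\tilde Z_{-l}),\quad(-l,j)\in O_r.$$

Let $J_{r+1}$ contain every $j$ for which the shock $e_{-r-1,j}$ is selected for at least one of them. Thus

$$\#J_{r+1}\le(N_r+1)\,q\big(2L,\delta/(N_r+1)\big).\tag{a.6}$$

Redraw the shocks $e_{-r-1,j}$ with $j\notin J_{r+1}$, recompute the process, and mark the new values by primes. The shocks at the sites in $O_r$ are unchanged, so the coordinates of $X_r-X_r'$ are $\theta_j(\tilde Z_{-l})-\theta_j(\tilde Z'_{-l})$. Hence

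$$E|M_r-M_r'|+E|X_r-X_r'|\le\delta.\tag{a.7}$$

The vector $\tilde Y'_{-r-1}$ agrees with $\tilde Y_{-r-1}$ on $J_{r+1}$. Its other coordinates are generated from the unchanged past with fresh shocks. By the definition of $F_{r+1}$, therefore,

$$M_{r+1}=E\big[F_r(X_r,\tilde Y'_{<-r})\mid e\big].$$

Moreover, $|F_r(X_r,\tilde Y'_{<-r})-M_r'|\le|X_r-X_r'|$. With (a.7), this gives $E|M_{r+1}-M_r|\le\delta$.

Finally, put $G=F_L(\cdot,0)$. Lemma 2(ii) gives $|M_L-G(X_L)|\le\nu(L)$, so

$$E|\tilde m-G(X_L)|\le L\delta+\nu(L)\le\varepsilon/2.$$

By (a.5), $E|m_0-G(Y_{O_L})|\le\varepsilon$. By (a.6), $N_L$ is bounded independently of $k$ and $\theta$. Truncating the inputs at $\pm s$ adds at most $N_LE(1+|e_{0,1}|-s)_+$ to the error. For $s\ge\max(L,N_L)$ the resulting rule lies in $\Theta_s$. Hence $\limsup_sa(s)\le\varepsilon$. *Q.E.D.*

PROOF OF THEOREM 2(ii): The risk never exceeds 4, so we may assume that $s=s_n$ is large. Then $n\ge\exp(s^2)\log(3k)$ and $n-3s\ge n/2$. Put $Q(g)=E(g_t-m_t)^2$ and

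$$\Delta=\sup_{g\in\Theta_s}\bigg|\frac1{n-3s}\sum_{t=s+1}^{n-2s}\big\{(g_t-m_t)^2-2(g_t-m_t)e_{t,1}\big\}-Q(g)\bigg|.$$

By the definition of $\hat g$, $Q(\hat g)\le2a(s)+2\Delta+1/s$.

For each $t$, compute $g_t^*$ and $m_t^*$ from the run from date $t-2s$ with zero initial values and the true shocks. They differ from $g_t$ and $m_t$ by at most $\nu(s)$. The variable

$$W_t(g)=(g_t^*-m_t^*)^2-2(g_t^*-m_t^*)e_{t,1}$$

depends only on $e_{t-2s},\dots,e_t$, and $|W_t(g)|\le4+4|e_{t,1}|$. Split the dates into $2s+1$ residue classes, within each of which these variables are independent. Hölder's inequality and the exponential moments of $\mu$ give

$$E\exp\Big\{\lambda\sum_t(W_t-EW_t)\Big\}\le\exp(C\lambda^2sn),\qquad|\lambda|\le1/(3s).\tag{a.8}$$

Discretizing the arguments and values of $G$ yields a uniform $(1/s)$-net of $\Theta_s$ with $\mathcal N$ elements, where

$$\log(2\mathcal N)\le s\log(2ks)+(Cs^2)^s\log(Cs)\le n/s^3$$

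for large $s$. Apply (a.8) with $\lambda=\pm s^{-2}$ and sum over the net. This shows that the expected maximum over the net of $|\sum_t(W_t-EW_t)|$ is at most $Cn/s$.

Passing to the net and to the starred variables changes each summand by at most $C(1/s+\nu(s))(1+|e_{t,1}|)$. Therefore $E\Delta\le C(1/s+\nu(s))$.

The estimate $\hat g$ uses only dates up to $n-2s$. It is thus independent of the starred run for date $n+1$. Passing to that run and back gives

$$E(\hat g_{n+1}-m_{n+1})^2\le EQ(\hat g)+C\nu(s).$$

*Q.E.D.*

The lower bounds use first-order systems without feedback loops. Each has a stationary solution that depends on finitely many shocks. A *source* is a variable with $\theta_i=0$, and unused variables are taken to be sources. Put $\rho_0=\min\{1,\varphi(1)\}$. By concavity and monotonicity,

$$\rho_0\min(u,1)\le\varphi(u)\qquad(u\ge0).\tag{a.9}$$

LEMMA 3: *Let* $k\ge n\ge3$, *and let* $X$ *be a vector of* $n-1$ *independent shocks. Let* $h_j:\mathbb R^{n-1}\to[0,\rho_0/2]$ *be finitely many* $(\rho_0/2)$*-Lipschitz functions, no two of which are positive at the same point. Then*

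$$R(n,k)\ge\sum_jE[h_j(X)^2]\,\{1-P(h_j(X)>0)\}^n.$$

PROOF: Let $X_t$ consist of $n-1$ sources, and set $m_t=\sum_j\omega_jh_j(X_{t-1})$ with independent uniform signs $\omega_j$. This function is $\rho_0$-Lipschitz with oscillation at most $\rho_0$, so (2.2) holds by (a.9).

Condition on all shocks. If $h_j(X_n)>0$ and $h_j(X_0)=\dots=h_j(X_{n-1})=0$, the data do not depend on $\omega_j$. The conditional risk, averaged over the signs, is then at least $h_j(X_n)^2$. Take expectations. *Q.E.D.*

The next lemma builds a system that stores one bit in a location determined by a secret table. Each date uses entries of the table that have almost certainly not been used at any other date in the sample.

LEMMA 4: *Assume* A.3. *Fix* $\rho,\gamma\in(0,1]$ *such that* $\rho\min(u,\gamma)\le\varphi(u)$ *for all* $u$, *and such that two independent shocks differ by at least* $2\gamma$ *with positive probability. Let* $N\to\infty$. *Suppose there are positive integers* $r,\ell=O(\log N)$ *and* 1*-Lipschitz functions* $w:\mathbb R^\ell\to[0,\gamma]$ *that, evaluated at independent shocks, satisfy*

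$$NP(w=\gamma)\ge\log N,\qquad\{NP(w>0)\}^r=o(N^{1/3}).\tag{a.10}$$

*Let* $n\le N^{r-1}$. *Then:*

(i) *If* $p=1$ *and* $k\ge N^3$, *then* $\liminf R^{\rm iid}(n,k)>0$. *The same holds when* $\hat\theta$ *is computed from a trajectory independent of* $Z$.

(ii) *If* $\rho=1$ *and* $k\ge N^3n^3$, *then* $\liminf R(n,k)>0$.

PROOF: Put $T=1$ in case (i) and $T=n$ in case (ii).

*The system.* Take two sources $U,U'$ and put $B=(U-U')/2$. For $a\le r$ and $j\le N$, let $w_{aj}$ be $w$ evaluated at its own set of $\ell$ sources. An *address* is a vector $\alpha=(j_1,\dots,j_r)\in\{1,\dots,N\}^r$. Put $w_\alpha=\min_aw_{aj_a}$, and call $\alpha$ *active* if $w_\alpha>0$.

The unknown parameter is a table of entries $\omega(\alpha,\sigma)\in\{1,\dots,N\}$, indexed by addresses $\alpha$ and signs $\sigma=\pm1$. We draw these entries independently and uniformly. For $l\le N$ define

$$v_l=\max\big\{\min(w_\alpha,(\sigma B)_+):\omega(\alpha,\sigma)=l\big\},\qquad\max\emptyset=0.$$

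The $(r+1)N$ *signals* $w_{aj}$ and $v_l$ are 1-Lipschitz functions of the sources, with values in $[0,\gamma]$.

Attach to each signal a chain of $T$ blocks, each containing $NT^2$ variables. In the first block, the regression function is $\rho$ times the lagged signal. In each later block, it is the lagged average of the preceding block, truncated to $[0,\gamma]$. Denote the averages of the last blocks by $\hat w_{aj}$ and $\hat v_l$. The first variable, which enters no equation, has regression function

$$\theta_1=\rho\min\Big\{\gamma,\ \max_\alpha\big(\min\{\hat v_{\omega(\alpha,+1)},\hat w_{1j_1},\dots,\hat w_{rj_r}\}-\rho\gamma/2\big)_+\Big\}.\tag{a.11}$$

In both cases, every regression function is $\rho$-Lipschitz with values in $[0,\rho\gamma]$, so (2.2) holds. For large $N$ the system uses at most $N^3T^3$ variables.

*A good event.* The target is $\theta_1(Z)$ in case (i), where we count $Z$ as part of the data, and $\theta_1(Y_n)$ in case (ii). It is computed from the signals of one date $t^*$. In (i) this is the date preceding $Z$ in its own copy of the process, and in (ii) it is date 0. In neither case are the sources at $t^*$ observed.

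The data and the target depend on the shocks of at most $4n+3$ dates, counted over all copies. Let $\mathcal E$ be the event that:

1. At all these dates, the average shock in every block is at most $\rho\gamma/(4T)$ in absolute value.
2. At $t^*$, $|B|\ge\gamma$ and some address has $w_\alpha=\gamma$.
3. No address active at $t^*$ is active at another of these dates.
4. The entries $\omega(\alpha,\pm1)$, for $\alpha$ active at $t^*$, are all distinct.

There are $\exp\{O(\log^2N)\}$ block averages in requirement 1. Each violates it with probability at most $2\exp(-cN)$, by Chernoff's bound. The probability that no address has $w_\alpha=\gamma$ is at most $r/N$. Requirement 3 fails with probability at most

$$(4n+3)N^rP(w>0)^{2r}\to0.$$

By (a.10) and Markov's inequality, at most $N^{1/3}$ addresses are active at $t^*$ with probability tending to one. In that case requirement 4 fails with conditional probability at most $2N^{-1/3}$. Hence $P(\mathcal E)\to P(|B|\ge\gamma)>0$.

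On $\mathcal E$, each relevant last-block average is within $\rho\gamma/4$ of $\rho$ times its signal $T$ dates earlier. Inactive addresses therefore contribute zero to (a.11). If $B\ge\gamma$ at $t^*$, requirement 2 makes the target at least $\rho^2\gamma/4$. If $B\le-\gamma$, requirement 4 gives $v_{\omega(\alpha,+1)}=0$ for every active $\alpha$, and the target is zero.

*A symmetry.* Exchange $U$ and $U'$ at $t^*$. Also exchange $\omega(\alpha,+1)$ and $\omega(\alpha,-1)$ for every $\alpha$ active at $t^*$. Conditionally on the remaining shocks, these are fixed exchanges of i.i.d. variables. The map is therefore a measure-preserving involution, and it preserves $\mathcal E$.

On $\mathcal E$ it leaves the data unchanged. The signals at $t^*$ are unchanged by construction, and those at the other dates by requirement 3, so all relevant blocks are unchanged. Each observed value of the first variable uses signals from a date other than $t^*$. At such a date, the exchanged addresses contribute zero to (a.11) both before and after the exchange.

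The map reverses the sign of $B$ at $t^*$, and so changes the target by at least $\rho^2\gamma/4$ on $\mathcal E$. Every estimator thus has average risk at least $P(\mathcal E)(\rho^2\gamma/8)^2$. *Q.E.D.*

For any fixed $r$, condition (a.10) can be met with arbitrarily small $\gamma$. To see this, choose $x_0$ with $q_0=\mu(x_0,\infty)\in(0,1)$. As $\gamma\downarrow0$, $q_1=\mu[x_0+\gamma,\infty)$ increases to $q_0$. So $q_0\le q_1^{1-1/(4r)}$ for small $\gamma$. Let $\ell$ be the largest integer with $Nq_1^\ell\ge\log N$, and put

$$w(x)=\min_{j\le\ell}\min\{\gamma,(x_j-x_0)_+\}.\tag{a.12}$$

Then $NP(w>0)=Nq_0^\ell\le N^{1/(4r)}(\log N)/q_1$, which gives (a.10).

PROOF OF THEOREM 1: Theorem 2 shows that (a) implies (b), and (b) clearly implies (c). We show that (c) fails if any part of Condition A fails.

Suppose A.2 fails. Then some interval $(x_0-\gamma,x_0+\gamma)$, with $0<\gamma\le1$, has no mass and has positive mass on each side. Apply Lemma 3 to

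$$h_\sigma(x)=\tfrac{\rho_0}2\min\big\{1,\big(\min_j\sigma_j(x_j-x_0)\big)_+\big\},\qquad\sigma\in\{-1,1\}^{n-1}.$$

Almost surely, one of these functions is at least $\rho_0\gamma/2$. Each is positive with probability exponentially small in $n$. Hence $\liminf R(n,k_n)>0$ whenever $k_n\ge n$.

Next apply Lemma 3 to

$$h_j(x)=\tfrac{\rho_0}4\min\big\{1,\big(x_j-\max_{i\ne j}x_i\big)_+\big\}.$$

Each of these is positive with probability at most $1/(n-1)$. If $\Gamma_N$ is the gap between the two largest of $N$ independent shocks, we obtain

$$R(n,k)\ge\frac{\rho_0^2}{128}\,E\min\{1,\Gamma_{n-1}^2\}\qquad(k\ge n\ge3).\tag{a.13}$$

Suppose A.3 fails in the right tail; the left tail is symmetric. Then there are $\gamma,\kappa>0$ and arbitrarily large $x$ with $\mu(x+\gamma,\infty)\ge\kappa\pi>0$, where $\pi=\mu(x,\infty)$. For $N=\lfloor1/(2\pi)\rfloor$,

$$P(\Gamma_N\ge\gamma)\ge N\kappa\pi(1-\pi)^{N-1}\ge\kappa/8.\tag{a.14}$$

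Thus $\limsup R(n,k_n)>0$ whenever $k_n\ge n$.

Finally, suppose A.3 holds but A.1 fails, so that $\varphi(u_0)\ge u_0$ for some $u_0>0$. By concavity and monotonicity, $\min(u,\gamma)\le\varphi(u)$ for all $u$ whenever $\gamma\le u_0$. Apply Lemma 4(ii) with (a.12), $r=5$, and $N=\lfloor n^{1/3}\rfloor$. It gives $\liminf R(n,n^4)>0$. *Q.E.D.*

PROOF OF THEOREM 3: The first assertion follows from Theorem 1. For the others, apply Lemma 4(i) with $\rho=\rho_0$, the function (a.12), $r=\lceil3/\delta\rceil+2$, and $N=\lfloor n^{\delta/3}\rfloor$. *Q.E.D.*

## APPENDIX B: PROOF OF THE PROPOSITION

Write $\bar\Phi$ for the standard normal tail. Its hazard rate at $x>0$ is at most $x+1/x$.

PROOF OF PROPOSITION 1: (i) Sufficiency follows from Theorem 1. For necessity, suppose $\log k\ge\delta n$ along a subsequence. Let variables $2,\dots,k$ be sources and put $m_t=b[Y_{t-1,J}]_1$, where $J$ is uniform on $\{2,\dots,k\}$ and $b^2=\min(\rho^2,\delta/2)$. Also reveal the sources at date 0, which can only lower the risk.

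The mutual information between $J$ and the data is at most $nb^2/2$. By Fano's inequality, the posterior probabilities $\pi_j$ satisfy $E\max_j\pi_j\le1/2$ for large $n$. They are independent of the sources at date $n$. With $v=\operatorname{var}([e_{0,1}]_1)$, the Bayes risk is therefore

$$b^2v\,E\Big(1-\sum_j\pi_j^2\Big)\ge b^2v/2.$$

(ii) Apply Lemma 4(i) with $N=\lfloor k^{1/3}\rfloor$, $\gamma=\ell=1$, and $w(x)=\min\{1,(x-x_0)_+\}$, where $N\bar\Phi(x_0+1)=\log N$. For large $N$ we have $2\le x_0+1\le\sqrt{2\log N}$. The hazard bound gives

$$N\bar\Phi(x_0)\le\exp(x_0+2)\log N\le\exp(2\sqrt{\log N}).$$

Thus (a.10) holds with $r=\lfloor\sqrt{\log N}/8\rfloor$. For this choice, $N^{r-1}\ge\exp\{c(\log k)^{3/2}\}$.

(iii) Let $\bar\Phi(x)=1/(2(n-1))$ and $\gamma=1/x$. For large $n$, $1\le x\le\sqrt{2\log n}$ and $\bar\Phi(x+\gamma)\ge\exp(-3)\bar\Phi(x)$. Then (a.13) and (a.14) give the lower bound.

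For the upper bound, we replace Lemma 1 by a simultaneous version of the semigroup argument in Austin (2016). Let $h_1,\dots,h_M$ be 1-Lipschitz, let $q=2+\log M$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup.

Following Maurey and Pisier, differentiate $h_i(e\cos\psi+e'\sin\psi)$ in $\psi$, where $e'$ is an independent copy of $e$. The velocity of this path is standard normal and independent of its position. Since $\arccos(\exp(-t))\le\sqrt{2t}$, this gives

$$\|h_i-P_th_i\|_q\le\sqrt{2tq}.$$

Let $J$ contain every $j$ with $E|\partial_jh_i|>\tau$ for some $i$, so that $\#J\le M/\tau$. We use the Gaussian Poincaré inequality and Nelson's (1973) inequality $\|P_tf\|_2\le\|f\|_{1+\exp(-2t)}$. Since $|\partial_jh_i|\le1$, they give, for $S\cap J=\emptyset$,

$$E|P_th_i(e)-P_th_i(e^S)|^2\le2\sum_{j\in S}(E|\partial_jh_i|)^{1+\tanh t}\le2\tau^{\tanh t}.$$

As $M^{1/q}\le3$, it follows that

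$$E\max_i|h_i(e)-h_i(e^S)|\le6\sqrt{2tq}+(2M\tau^{\tanh t})^{1/2}.$$

For $\eta\in(0,1)$, take $t=\eta^2/(288q)$ and $\log(1/\tau)=(2/t)\log(8M/\eta^2)$. The right side is then at most $\eta$, and $\log(1+\#J)\le C(q/\eta)^3$.

In the proof of Theorem 2(i) we may take $L=O(\log(1/\varepsilon))$. After dividing the functions there by $2L$, the choice $\eta=\varepsilon/(16L^2)$ yields (a.7). Hence $q_r=2+\log(N_r+1)$ satisfies $q_{r+1}\le C(q_r/\eta)^3$. For small $\varepsilon$,

$$\log q_L\le C3^L\log(1/\eta)\le\varepsilon^{-C}.$$

Thus $N_L\le\exp\exp(\varepsilon^{-C})$, and so $a(s)\le C(\log\log s)^{-c}$ for large $s$. Theorem 2(ii) completes the proof. *Q.E.D.*
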